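\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hvt}{\widehat{\vartheta}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\hyp}[1]{\textup{($\mathcal{H}$-#1)}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for Bermudan option pricing\\ by neural network regression}
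\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lapeyre and Lelong showed that the Longstaff--Schwartz algorithm still converges when its
  regressions are carried out by neural networks and one set of paths serves at all dates. We
  give a short proof of their strong law of large numbers under the same assumptions. It uses
  only the law of large numbers for real random variables, dominated convergence and
  compactness. All the dates are handled by one covering argument, with no uniform law of large
  numbers and no induction. We also derive their results on the size of the network from a
  single inequality.

  \medskip
  \noindent\textbf{Key words}: Bermudan options, optimal stopping, regression methods, neural
  networks, strong law of large numbers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The algorithm of \citet{LS01} prices a Bermudan option by running one regression per exercise
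date, backward in time, on a fixed set of simulated paths. Its analysis meets two obstacles. The
data of each regression depend on the regressions already performed, so they are not independent.
Moreover, this dependence goes through exercise decisions, so it is discontinuous.

\citet{clp02} proved almost sure convergence for linear regression. Their method was carried over
to other settings by \citet{KP14} and \citet{Lelong20}, to neural networks by \citet{LL21} and to
regression trees by \citet{EHL23}. A second line of work \citep{Egloff05,Zanger09,Zanger20} gives
non asymptotic error bounds for classes of finite Vapnik--Chervonenkis dimension, a property
which is not assumed here.

Our subject is the main result of \citet[Theorem~4.10]{LL21}, restated below as
Theorem~\ref{thm:slln}. The only proof we know of is the original one. It rests on a uniform law
of large numbers, a theorem on the convergence of minimizers, and an estimate of \citet{clp02} on
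the difference between the cash flows of two policies. A backward induction shows that the
empirical cost is uniformly close to an average of independent terms, and the cash flow estimate
is then used a second time to reach the price.

We use none of these three results. Take a vector of parameters, one per date, which does not
solve the exact regression problems, and look at the \emph{last} date at which it fails. After
that date it takes the right decisions, and on most paths so do all its neighbours. One real
random variable with positive mean then shows that the algorithm eventually avoids all these
neighbours, and compactness concludes. Excluding neighbourhoods in this way is the classical
consistency argument of \citet{Wald49}. The observation that a decision can only change on paths
close to the exercise boundary is due to \citet{clp02}. Our contribution is to combine the two
through the last failing date, so that Wald's argument applies to the whole recursion at once.

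The setting is that of \citet{LL21}. The exercise dates are $0=T_0\le T_1<\dots<T_N$, with
$N\ge2$. On a filtered space $(\Omega,\cf,(\cf_t)_t,\P)$ with $\cf_0$ trivial, $X$ is a Markov
process with values in $\R^r$. The discounted payoffs are $Z_{T_n}=\phi_n(X_{T_n})$, and
$\E[\max_n\abs{Z_{T_n}}^2]<\infty$. The discounted value of the option is given by
$U_{T_N}=Z_{T_N}$ and
\begin{equation}
  \label{eq:dpp}
  U_{T_n}=\max(Z_{T_n},C_n),\qquad C_n=\E[U_{T_{n+1}}|\cf_{T_n}],\qquad 0\le n\le N-1.
\end{equation}
Equivalently, $U_{T_n}=\E[Z_{\tau_n^\star}|\cf_{T_n}]$, where $\tau^\star_n$ is the first optimal
exercise date from $T_n$ on. By the Markov property, the continuation value $C_n$ is a function
of $X_{T_n}$.

Sections~\ref{sec:nn} and~\ref{sec:algo} define the networks and the algorithm.
Section~\ref{sec:cv} contains the proofs, first for the size of the network and then for the
number of paths. These two parts can be read independently.

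\section{Preliminaries on neural networks}
\label{sec:nn}

Fix a depth $L\ge2$, a measurable activation function $\sigma_a$ acting on each coordinate, and
positive numbers $\gamma_p\uparrow\infty$. For $p\ge2$, a network of width $p$ is a function
\[
  \Phi_p(\cdot\,;\theta)=H_L\circ\sigma_a\circ H_{L-1}\circ\dots\circ\sigma_a\circ H_1:
  \R^r\to\R,
\]
where the maps $H_\ell$ are affine and $H_1,\dots,H_{L-1}$ take values in $\R^p$. The vector
$\theta$ collects their coefficients and ranges over the compact ball
$\Theta_p=\{\abs{\theta}\le\gamma_p\}$.

The following result of \citet[Theorem~1]{hornik91} is needed only to let $p$ go to infinity. It
plays no part in the strong law of large numbers.

\begin{theorem}[Universal approximation]
  \label{thm:uat}
  Let $\sigma_a$ be bounded and non constant, and let $\mu$ be a probability measure on a
  Euclidean space. The networks with $L=2$, of arbitrary width and coefficients, are dense in
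  $L^2(\mu)$.
\end{theorem}

\begin{remark}
  \label{rem:uat}
  Density passes from depth $L$ to depth $L+1$: approximate the affine map $H_L$ by applying the
  theorem to the law of the last hidden layer, which is bounded. Also, after padding with zeros,
  any given network has a parameter in $\Theta_p$ for all large $p$. Hence, for a bounded non
  constant $\sigma_a$, the errors
  \[
    a_n^p=\inf_{\theta\in\Theta_p}\norm{\Phi_p(X_{T_n};\theta)-C_n}
  \]
  tend to $0$ as $p\to\infty$. Here $\norm{\cdot}$ is the norm of $L^2(\Omega)$.
\end{remark}

\section{The algorithm}
\label{sec:algo}

Each vector $t=(t_1,\dots,t_{N-1})\in\Theta_p^{N-1}$ defines an exercise policy by
$\tau_N(t)=T_N$ and, for $1\le n\le N-1$,
\begin{equation}
  \label{eq:policy}
  \tau_n(t)=
  \begin{cases}
    T_n & \text{if } Z_{T_n}\ge\Phi_p(X_{T_n};t_n),\\
    \tau_{n+1}(t) & \text{otherwise.}
  \end{cases}
\end{equation}
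Since $\tau_{n+1}(t)$ involves only $t_{n+1},\dots,t_{N-1}$, the coordinates can be chosen one at
a time, starting from the last.

With exact expectations, this produces $\vartheta^p=(\theta_1^p,\dots,\theta_{N-1}^p)$ and the
stopping times $\tau_n^p=\tau_n(\vartheta^p)$, where
\begin{equation}
  \label{eq:exact}
  \theta_n^p\in\cs_n^p:=\operatorname*{arg\,min}_{\theta\in\Theta_p}
  \E\Big[\big|\Phi_p(X_{T_n};\theta)-Z_{\tau_{n+1}^p}\big|^2\Big].
\end{equation}
For the Monte Carlo version, let $(X^{(m)},Z^{(m)})_{m\ge1}$ be independent copies of the path
$(X_{T_n},Z_{T_n})_{0\le n\le N}$. From the first $M$ of them, the algorithm computes
$\hvt^{p,M}=(\htheta_1^{p,M},\dots,\htheta_{N-1}^{p,M})$ such that
\begin{equation}
  \label{eq:empirical}
  \htheta_n^{p,M}\in\operatorname*{arg\,min}_{\theta\in\Theta_p}\frac1M\sum_{m=1}^M
  \Big|\Phi_p(X^{(m)}_{T_n};\theta)-Z^{(m)}_{\htau_{n+1}^{p,(m)}}\Big|^2,
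\end{equation}
where $\htau_n^{p,(m)}$ is the date $\tau_n(\hvt^{p,M})$ read on the $m$-th path. It returns
\[
  U_0^{p,M}=\max\Big(Z_0,\ \frac1M\sum_{m=1}^M Z^{(m)}_{\htau_1^{p,(m)}}\Big).
\]
As in \citet{LL21}, it is part of the definition that the costs are finite and that the minima
are attained. Both facts follow from \hyp{1} and \hyp{2} below. Any choice of minimizers is
allowed.

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Convergence of the neural network approximation}

The next bound contains Propositions~4.1 and~4.3 of \citet{LL21}. Error propagation inequalities
of this kind go back to \citet{Egloff05} and, for non convex classes, to \citet{Zanger09}. We
include a proof for completeness.

\begin{proposition}
  \label{prop:bias}
  For $1\le n\le N$,
  \[
    e_n^p:=\norm{\E[Z_{\tau_n^p}|\cf_{T_n}]-U_{T_n}}\le\sum_{k=n}^{N-1}2^{k-n}a_k^p .
  \]
  In particular, $e_n^p\to0$ as $p\to\infty$ if $\sigma_a$ is bounded and non constant, and
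  $(e_n^p)^2=O(\sum_{k=n}^{N-1}\delta_k^p)$ if $(a_k^p)^2=O(\delta_k^p)$ for every $k$.
\end{proposition}

\begin{proof}
  Let $n<N$, $f=\Phi_p(X_{T_n};\theta_n^p)$ and $c=\E[Z_{\tau_{n+1}^p}|\cf_{T_n}]$. The variable
  $\E[Z_{\tau_n^p}|\cf_{T_n}]$ equals $Z_{T_n}$ if $Z_{T_n}\ge f$, and $c$ otherwise. It can
  differ from $\max(Z_{T_n},c)$ only if $Z_{T_n}$ lies between $f$ and $c$, and then by at most
  $\abs{f-c}$. With~\eqref{eq:dpp}, this gives $e_n^p\le\norm{f-c}+\norm{c-C_n}$.

  By~\eqref{eq:exact} and Pythagoras' theorem, $f$ is a network closest to $c$, so
  $\norm{f-c}\le a_n^p+\norm{c-C_n}$. Conditional expectation is a contraction, so
  $\norm{c-C_n}\le e_{n+1}^p$. Thus $e_n^p\le a_n^p+2e_{n+1}^p$, and $e_N^p=0$. The bound follows
  by iteration, and the limit from Remark~\ref{rem:uat}.
\end{proof}

\subsection{Convergence of the Monte Carlo approximation}

From now on $p$ is fixed. We work under the four assumptions of \citet{LL21}, in which $n$ ranges
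over $1,\dots,N-1$.
\begin{itemize}
  \item[\hyp{1}] There are $q\ge1$ and $\kappa_p>0$ with
    $\abs{\Phi_p(x;\theta)}\le\kappa_p(1+\abs{x}^q)$ on $\R^r\times\Theta_p$. For almost every
    path, $\theta\mapsto\Phi_p(X_{T_n};\theta)$ is continuous on $\Theta_p$.
  \item[\hyp{2}] $\E[\abs{X_{T_n}}^{2q}]<\infty$.
  \item[\hyp{3}] $\P\big(Z_{T_n}=\Phi_p(X_{T_n};\theta_n^p)\big)=0$.
  \item[\hyp{4}] All the elements of $\cs_n^p$ define the same function $\Phi_p(\cdot\,;\theta)$.
\end{itemize}

\subsubsection{Notation}

We write
\[
  f_n(\theta)=\Phi_p(X_{T_n};\theta),\qquad Y_n(t)=Z_{\tau_n(t)},\qquad Y_n=Z_{\tau_n^p}.
\]
By \hyp{1}, \hyp{2} and the integrability of the payoffs, one square integrable function $G$ of
the path bounds all the $\abs{Z_{T_n}}$ and all the $\abs{f_n(\theta)}$. For a function $W$ of
the path, $\E_M[W]$ is its average over the first $M$ samples. The law of large numbers states
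that $\E_M[W]\to\E[W]$ a.s.\ when $W$ is integrable.

We discard the negligible set of paths on which some $f_n$ is not continuous; almost surely, no
sample belongs to it. The suprema and infima below can then be taken over countable dense sets,
so they are measurable.

\subsubsection{Stability of the exercise decisions}

For $\delta>0$, consider the modulus of continuity of the network along the path,
\[
  w(\delta)=\max_{1\le k\le N-1}\ \sup_{\theta,\theta'\in\Theta_p,\ \abs{\theta-\theta'}<\delta}
  \abs{f_k(\theta)-f_k(\theta')},
\]
and the set of paths which stay farther than this from the exercise boundary,
\[
  A_\delta=\big\{\abs{Z_{T_k}-f_k(\theta_k^p)}>w(\delta)\ \text{ for } 1\le k\le N-1\big\}.
\]

\begin{lemma}
  \label{lem:stable}
  Assume \hyp{1}--\hyp{4}.
  \begin{enumerate}
    \item[(i)] Almost every path belongs to $A_\delta$ for all small enough $\delta$.
    \item[(ii)] Let $1\le n\le N$. If $\dist(s_k,\cs_k^p)<\delta$ for $n\le k\le N-1$, then
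      $\tau_n(s)=\tau_n^p$ on $A_\delta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  As $\Theta_p$ is compact, $w(\delta)\to0$ when $\delta\to0$, and (i) follows from \hyp{3}. In
  (ii), \hyp{4} gives $\abs{f_k(s_k)-f_k(\theta_k^p)}\le w(\delta)$ for $k\ge n$. On $A_\delta$,
  the thresholds $f_k(s_k)$ and $f_k(\theta_k^p)$ therefore lie strictly on the same side of
  $Z_{T_k}$, so the two policies take the same decisions from $T_n$ on.
\end{proof}

\subsubsection{Strong law of large numbers}

\begin{proposition}
  \label{prop:param}
  Assume \hyp{1}--\hyp{4}. For $1\le n\le N-1$, $\dist(\htheta_n^{p,M},\cs_n^p)\to0$ a.s.\ as
  $M\to\infty$.
\end{proposition}

\begin{proof}
  Fix $t\in\Theta_p^{N-1}$ such that $t_n\notin\cs_n^p$ for some $n$, and take the \emph{largest}
  such $n$. We show that $t$ has a neighbourhood which $\hvt^{p,M}$ a.s.\ avoids for all large
  $M$. Consider the excess loss at date $T_n$,
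  \[
    g(\theta,y)=(f_n(\theta)-y)^2-(f_n(\theta_n^p)-y)^2 ,
  \]
  which satisfies $\abs{g}\le4G^2$ when $\abs{y}\le G$. By~\eqref{eq:exact}
  and~\eqref{eq:empirical} respectively,
  \begin{equation}
    \label{eq:signs}
    \E[g(t_n,Y_{n+1})]>0,\qquad\qquad
    \E_M[g(s_n,Y_{n+1}(s))]\le0\quad\text{for } s=\hvt^{p,M}.
  \end{equation}
  Let $B_\delta=\{s\in\Theta_p^{N-1}:\max_k\abs{s_k-t_k}<\delta\}$. Since $t_k\in\cs_k^p$ for
  all $k>n$, Lemma~\ref{lem:stable}(ii) shows that $Y_{n+1}(s)=Y_{n+1}$ on $A_\delta$ whenever
  $s\in B_\delta$. Hence, for every $s\in B_\delta$,
  \begin{equation}
    \label{eq:minorant}
    g(s_n,Y_{n+1}(s))\ \ge\ W_\delta:=
    \ind{A_\delta}\inf_{\theta\in\Theta_p,\ \abs{\theta-t_n}<\delta}g(\theta,Y_{n+1})
    \;-\;4G^2\,\ind{A_\delta^c}.
  \end{equation}
  We have $\abs{W_\delta}\le4G^2$. By Lemma~\ref{lem:stable}(i) and the continuity of $f_n$,
  $W_\delta\to g(t_n,Y_{n+1})$ a.s.\ as $\delta\to0$. By dominated convergence and the first
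  inequality in~\eqref{eq:signs}, we can fix $\delta$ such that $\E[W_\delta]>0$. Then, a.s.,
  $\E_M[W_\delta]>0$ for all large $M$. For these $M$, \eqref{eq:minorant} and the second
  inequality in~\eqref{eq:signs} force $\hvt^{p,M}\notin B_\delta$.

  Now let $\varepsilon>0$. The compact set
  $\{t\in\Theta_p^{N-1}:\max_k\dist(t_k,\cs_k^p)\ge\varepsilon\}$ is covered by finitely many of
  these neighbourhoods, so $\hvt^{p,M}$ a.s.\ avoids it for all large $M$. Take
  $\varepsilon=1/j$, $j\ge1$, to conclude.
\end{proof}

\begin{theorem}[{\citealp[Theorem~4.10]{LL21}}]
  \label{thm:slln}
  Assume \hyp{1}--\hyp{4}. For $\alpha\in\{1,2\}$ and $1\le n\le N$,
  \[
    \lim_{M\to\infty}\frac1M\sum_{m=1}^M\Big(Z^{(m)}_{\htau_n^{p,(m)}}\Big)^\alpha
    =\E\big[(Z_{\tau_n^p})^\alpha\big]\qquad\text{a.s.}
  \]
\end{theorem}

\begin{proof}
  Fix $\delta>0$. By Proposition~\ref{prop:param} and Lemma~\ref{lem:stable}(ii), a.s.\ for all
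  large $M$, the policies $\tau_n(\hvt^{p,M})$ and $\tau_n^p$ agree on every sample lying in
  $A_\delta$. For these $M$,
  \[
    \abs{\frac1M\sum_{m=1}^M\Big(Z^{(m)}_{\htau_n^{p,(m)}}\Big)^\alpha-\E_M[Y_n^\alpha]}
    \le2\,\E_M\big[G^\alpha\ind{A_\delta^c}\big].
  \]
  As $M\to\infty$, $\E_M[Y_n^\alpha]$ tends a.s.\ to $\E[Y_n^\alpha]$ and the right hand side to
  $2\,\E[G^\alpha\ind{A_\delta^c}]$. Along $\delta=1/j$, this last quantity tends to $0$ by
  Lemma~\ref{lem:stable}(i) and dominated convergence.
\end{proof}

The case $\alpha=n=1$ and Proposition~\ref{prop:bias} give the convergence of the price: if the
assumptions hold for every $p$, and if $a_k^p\to0$ for every $k$ as in Remark~\ref{rem:uat}, then
\[
  \lim_{p\to\infty}\ \lim_{M\to\infty}U_0^{p,M}
  =\lim_{p\to\infty}\max\big(Z_0,\E[Z_{\tau_1^p}]\big)=U_0\qquad\text{a.s.}
\]

\begin{remark}
  Proposition~\ref{prop:param} and \hyp{4} show that, a.s.\ for all large $M$,
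  $|f_n(\htheta_n^{p,M})-f_n(\theta_n^p)|\le w(\delta)$ on all the samples simultaneously. So the
  fitted continuation value converges a.s.\ on each fixed sample, which is Proposition~4.8 of
  \citet{LL21}. Their proof goes on to replace these differences by a common $\varepsilon$ in a
  sum over all $m\le M$. Convergence on each fixed sample does not by itself justify that step;
  here the required uniformity comes from $w(\delta)$.
\end{remark}

\begin{remark}
  The minimization in~\eqref{eq:empirical} may be performed up to an error tending to $0$. The
  second inequality in~\eqref{eq:signs} then has $o(1)$ on its right hand side, which is enough
  because $\E_M[W_\delta]$ has a positive limit. Independence was used only through the law of
  large numbers, so Theorem~\ref{thm:slln} also holds for a stationary ergodic sequence of paths.
\end{remark}

\section{Conclusion}

The strong law of large numbers for the neural network Longstaff--Schwartz algorithm comes down
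to two facts. Parameters close to the exact minimizers take the exact decisions on most paths.
Any vector of parameters which is not an exact solution is ruled out, together with a
neighbourhood, at the last date where it is wrong. The proof uses nothing about the networks
beyond compactness and \hyp{1}--\hyp{4}, so it applies unchanged to any compactly parametrized
regression family satisfying these assumptions.

\end{document}
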